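\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ox}{\overline{x}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\ehat}{\hat{e}}

\title{On asymptotic stability of the Kalman filter with a semidefinite prior: a short proof by innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Rawlings, Quah, and M\"uller. For a discrete, linear, time invariant system with positive definite noise covariances and a semidefinite prior covariance, the time-varying Kalman filter is asymptotically stable exactly when the system is detectable and the prior covariance has no nonzero null vector in the unstable, uncontrollable subspace. The proof rests on the classical identity between the optimal least squares cost and the energy of the innovations. It needs no Lyapunov-like function, infinite horizon estimation problem, or Jordan form. For detectable systems it also determines which initial errors the filter removes from noise-free measurements, and shows that the resulting errors are square summable.
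\end{abstract}

\section{Introduction, Motivation, and Literature Review}

A Kalman filter started from a wrong estimate should recover from it. Classical results guarantee recovery under observability and controllability \citep{kalman:bucy:1961,deyst:price:1968}, or under detectability and stabilizability \citep{anderson:moore:1981}. It has long been known that less can be asked of the process noise. In continuous time, \citet{anderson:1971} relaxed controllability and obtained asymptotic stability that need not be uniform, and \citet[Appendix]{vanhandel:2009} showed that stabilizability can be dropped for detectable systems under an absolute continuity condition on the priors. Recently \citet{rawlings:quah:muller:2026} found the exact conditions in discrete time for an arbitrary semidefinite prior. Our purpose is to simplify the proof of their theorem.

The model is
\begin{equation}
x^+ = Ax + Gw \qquad y = Cx + v
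\label{eq:sys}
\end{equation}
with $x\in\bbR^n$. The variables $x(0)\sim N(\ox_0,\Sigma_0)$, $w(k)\sim N(0,Q)$, and $v(k)\sim N(0,R)$, $k\geq0$, are all independent, and $Q>0$, $R>0$, $\Sigma_0\geq0$ are standing assumptions. The conditional mean $\xhat(k)$ of $x(k)$ given $y(0),\ldots,y(k-1)$ and its error covariance $\Sigma(k)$ are computed by the Kalman filter
\begin{align}
\xhat(k+1) &= A\xhat(k) + L(k)\big(y(k)-C\xhat(k)\big) \label{eq:filter}\\
\Sigma(k+1) &= A\Sigma(k)A' + GQG' - L(k)S(k)L(k)' \notag\\
S(k) &= C\Sigma(k)C'+R \notag\\
L(k) &= A\Sigma(k)C'S(k)^{-1} \notag
\end{align}
from $\xhat(0)=\ox_0$ and $\Sigma(0)=\Sigma_0$. Stability refers to the response of this filter to the nominal measurements $y(k)=CA^kx(0)$, with $x(0)\in\bbR^n$ arbitrary. The nominal error $\ehat(k):=A^kx(0)-\xhat(k)$ obeys
\begin{equation}
\ehat(k+1) = (A-L(k)C)\ehat(k)
\label{eq:err}
\end{equation}

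An orthogonal change of coordinates $x=(x_1,x_2)$, with $x_2\in\bbR^{n_2}$, puts the system in the stabilizability canonical form
\begin{equation}
A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix}
\qquad
G=\begin{bmatrix}G_1\\0\end{bmatrix}
\label{eq:canon}
\end{equation}
Here $(A_1,G_1)$ is stabilizable, all eigenvalues of $A_2$ have modulus at least one, and either block may be absent. Let $\mc X_1:=\{(x_1,0)\}$. Its orthogonal complement $\mc X_2:=\{(0,x_2)\}$ is the unstable, uncontrollable subspace. With $\mc N$ and $\mc R$ denoting null space and range, the conditions and the theorem of \citet[Proposition 1]{rawlings:quah:muller:2026} read as follows.
\begin{enumerate}
\item[C1:] The pair $(A,C)$ is detectable.
\item[C2:] $\mc N(\Sigma_0)\cap\mc X_2=\{0\}$.
\end{enumerate}

\begin{proposition}[Stability of the time-varying filter]
\label{prop:main}
Let $Q>0$, $R>0$, and $\Sigma_0\geq0$. The filter \eqref{eq:filter} is globally asymptotically stable (Definition~\ref{def:gas}) if and only if C1 and C2 hold.
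\end{proposition}

The original proof, the only one of the full equivalence known to us, obtains sufficiency in three stages. It constructs an infinite horizon smoother as a limit of finite horizon optimizers, shows that the filter approaches this smoother, and shows with a modified $Q$-function that the smoother approaches the state. We use none of these stages. The optimal cost \emph{equals} a weighted sum of the squared output errors $C\ehat(k)$ of the filter itself (Lemma~\ref{lem:energy}). A bounded cost therefore makes $C\ehat$ square summable, and detectability passes this property to $\ehat$.

For necessity of C2 we keep the outline of \citet{rawlings:quah:muller:2026}: the cost grows linearly, which is incompatible with a vanishing error. The hard step is a lower bound on $\sum_k|A_2^ku|^2$. They derive it from the Jordan form, a case distinction on the eigenvalues, and a polynomial sampling inequality proved by Lagrange interpolation along strides. We keep their summation over strides and replace the rest by the Cayley--Hamilton theorem (Lemma~\ref{lem:growth}). We also take from their paper the use of a stabilizing feedback to bound the cost, and the reduction in Remark~\ref{rem:gas}.

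The other ingredients have precedents as well. Lemma~\ref{lem:energy} is the quadratic part of the innovations form of the Gaussian likelihood \citep{schweppe:1965,kailath:sayed:hassibi:2000}. Finite energy bounds on the output error of a wrongly initialized filter appear in \citet{clark:ocone:coumarbatch:1999}. The closest precedent for our sufficiency proof is the continuous time innovations argument of \citet[Appendix]{vanhandel:2009}. The covariance bound in Lemma~\ref{lem:detect} is standard \citep{anderson:moore:1979}, and the use of an annihilating polynomial in Lemma~\ref{lem:growth} is familiar from the power sum method of \citet{turan:1984}. All three lemmas are proved below.

\section{Discussion of analysis tools}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|u|_P^2:=u'Pu$. A matrix is Schur if its eigenvalues all have modulus less than one.

\begin{definition}[GAS]
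\label{def:gas}
The filter is globally asymptotically stable (GAS) if some $\mc{KL}$-function $\beta$ satisfies $|\ehat(k)|\leq\beta(|\ehat(0)|,k)$ for all $\ehat(0)\in\bbR^n$ and $k\geq0$.
\end{definition}

\begin{remark}[Convergence suffices]
\label{rem:gas}
GAS holds if and only if $\ehat(k)\to0$ for every $\ehat(0)$. Indeed, \eqref{eq:err} gives $\ehat(k)=M(k)\ehat(0)$ for matrices $M(k)$ independent of $\ehat(0)$. If all solutions tend to zero, then $M(k)\to0$, and we may take $\beta(r,k)=r\,(2^{-k}+\sup_{j\geq k}|M(j)|)$. The converse is immediate.
\end{remark}

\begin{remark}[Normalization]
Replacing $(G,C,Q,R)$ by $(GQ^{1/2},R^{-1/2}C,I,I)$ does not change $\Sigma(k)$, $L(k)C$, C1, or C2. From now on we take $Q=I$ and $R=I$, so that $S(k)\geq I$.
\end{remark}

\subsection{Optimization problem}

Given $\ehat(0)$ and $T\geq1$, consider the least squares estimation problem, written in terms of the error $d$ of a candidate state trajectory:
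\begin{gather}
\min_{a,\,\omega}\; V_T := |a|^2+\sum_{k=0}^{T-1}\big(|\omega(k)|^2+|Cd(k)|^2\big) \notag\\
\text{subject to } d(0)=\ehat(0)-\Sigma_0^{1/2}a,\quad d^+=Ad-G\omega
\label{eq:ls}
\end{gather}

\begin{lemma}[Optimal cost and innovations]
\label{lem:energy}
The minimum in \eqref{eq:ls} is attained, and its value is
\begin{equation}
V_T^0=\sum_{k=0}^{T-1}|C\ehat(k)|^2_{S(k)^{-1}}
\label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
Both sides depend on $x(0)$ and $\ox_0$ only through $\ehat(0)$, so take $\ox_0=0$. In the stochastic model \eqref{eq:sys}, write $x(0)=\Sigma_0^{1/2}a$ and stack $a$ and the first $T$ values of $w$ and $v$ into $z\sim N(0,I)$. The first $T$ measurements, stacked, are $Hz$ for some matrix $H$. The filter maps any stacked measurements $Y$ to the stacked innovations $y(k)-C\xhat(k)$ by a matrix $J$, which is unit lower triangular and hence invertible. In the stochastic model the innovation at time $k$ has covariance $S(k)$ and is uncorrelated with earlier measurements, hence with earlier innovations. Thus
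\begin{equation*}
(JH)(JH)'=D:=\operatorname{diag}\big(S(0),\ldots,S(T-1)\big)>0
\end{equation*}
For any $Y$, the equation $Hz=Y$ is equivalent to $JHz=JY$. Its least norm solution is therefore $(JH)'D^{-1}JY$, and
\begin{equation*}
\min\{|z|^2 : Hz=Y\}=|JY|^2_{D^{-1}}
\end{equation*}

Now let $Y$ hold the nominal measurements $CA^k\ehat(0)$. Their innovations are $C\ehat(k)$, so $|JY|^2_{D^{-1}}$ is the sum in \eqref{eq:energy}. A vector $z=(a,\omega,\nu)$ generates the states $A^k\ehat(0)-d(k)$, with $d$ as in \eqref{eq:ls}. Hence $Hz=Y$ says exactly that $\nu(k)=Cd(k)$ for $k<T$, and then $|z|^2=V_T$.
\end{proof}

\subsection{Linear systems}

We need two further lemmas, whose short proofs are in Section~\ref{sec:proofs}.

\begin{lemma}[Consequences of detectability]
\label{lem:detect}
Assume C1, and fix $K$ such that $F:=A-KC$ is Schur. Then $\Sigma(k)$, $S(k)$, and $L(k)$ are bounded. Moreover, there is a constant $c_F$ such that, for every solution of $s^+=Fs+u$ and every $T\geq1$,
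\begin{equation}
\sum_{k=0}^{T}|s(k)|^2\leq c_F\Big(|s(0)|^2+\sum_{k=0}^{T-1}|u(k)|^2\Big)
\label{eq:l2}
\end{equation}
\end{lemma}

\begin{lemma}[Linear growth]
\label{lem:growth}
Let all eigenvalues of $B\in\bbR^{m\times m}$, $m\geq1$, have modulus at least one. For all $u\in\bbR^m$ and integers $N\geq1$,
\begin{equation}
N|u|^2\leq m4^m\sum_{k=1}^{mN}|B^ku|^2
\label{eq:growth}
\end{equation}
\end{lemma}

\section{Unstabilizable systems and innovations}

Define the subspace
\begin{equation*}
\mc E:=\mc R(\Sigma_0)+\mc X_1=\mc R(\Sigma_0^{1/2})+\mc X_1
\end{equation*}
Its orthogonal complement is $\mc N(\Sigma_0)\cap\mc X_2$, so C2 says that $\mc E=\bbR^n$. Under C1, this subspace consists of exactly those initial errors that the filter removes.

\begin{proposition}[Convergent initial errors]
\label{prop:dich}
Assume C1, and let $\ehat$ solve \eqref{eq:err}.
\begin{enumerate}
\item If $\ehat(0)\in\mc E$, then $\sum_{k=0}^\infty|\ehat(k)|^2<\infty$.
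\item If $\ehat(0)\notin\mc E$, then $\ehat(k)$ does not tend to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K$ and $F$ be as in Lemma~\ref{lem:detect}. By \eqref{eq:canon}, every trajectory of \eqref{eq:ls} satisfies $d_2(k)=A_2^kd_2(0)$.

1) Since $\ehat(0)\in\mc E$, we can choose $a$ so that $d_2(0)=0$. Take $\omega=K_1d_1$, with $A_1-G_1K_1$ Schur. Then $d_2$ stays zero, and $d_1$ and $\omega$ decay geometrically, so $V_T^0$ is bounded in $T$. Because $S(k)$ is bounded, \eqref{eq:energy} shows that $C\ehat$ is square summable. Now write \eqref{eq:err} as
\begin{equation*}
\ehat(k+1)=F\ehat(k)+(K-L(k))\,C\ehat(k)
\end{equation*}
The last term is square summable because $L(k)$ is bounded. By \eqref{eq:l2}, so is $\ehat$.

2) Here $n_2\geq1$, and the distance $\delta$ from $\ehat(0)$ to $\mc E$ is positive. Let $N\geq1$, and let $(a,\omega,d)$ be optimal in \eqref{eq:ls} for $T=n_2N$. The vector $(0,d_2(0))$ differs from $\ehat(0)$ by $\Sigma_0^{1/2}a+(d_1(0),0)\in\mc E$, so $|d_2(0)|\geq\delta$. Lemma~\ref{lem:growth} with $B=A_2$ gives
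\begin{equation}
\sum_{k=0}^T|d(k)|^2\geq\frac{\delta^2}{n_24^{n_2}}\,N
\label{eq:lower}
\end{equation}
On the other hand, $d^+=Fd+(KCd-G\omega)$ and $d(0)=\ehat(0)-\Sigma_0^{1/2}a$, and the squared norms of $Cd$, $\omega$, and $a$ add up to $V_T^0$. Hence \eqref{eq:l2}, followed by \eqref{eq:energy} and $S(k)\geq I$, gives
\begin{align}
\sum_{k=0}^T|d(k)|^2&\leq c\big(|\ehat(0)|^2+V_T^0\big) \notag\\
&\leq c\Big(|\ehat(0)|^2+\sum_{k=0}^{n_2N-1}|C\ehat(k)|^2\Big)
\label{eq:upper}
\end{align}
with $c:=2c_F\max\{1,|\Sigma_0|,|K|^2,|G|^2\}$. If $\ehat(k)\to0$, the right side of \eqref{eq:upper} is $o(N)$ as $N\to\infty$, contradicting \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If C1 fails, the Hautus test gives a complex vector $u\neq0$ with $Au=\lambda u$, $Cu=0$, and $|\lambda|\geq1$. Then $\lambda^ku$ solves \eqref{eq:err}. Its real and imaginary parts are solutions that do not both tend to zero, so the filter is not GAS. If C1 holds, Proposition~\ref{prop:dich} and Remark~\ref{rem:gas} show that the filter is GAS if and only if $\mc E=\bbR^n$, which is C2.
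\end{proof}

\section{Examples}

\subsection*{Example 1: The error need not be summable}
Take $A=C=Q=R=1$, $G=0$, $\Sigma_0=\sigma\geq0$, and $\ehat(0)=1$. Then
\begin{equation*}
\Sigma(k)=\frac{\sigma}{1+k\sigma}\qquad \ehat(k)=\frac{1}{1+k\sigma}
\end{equation*}
and both sides of \eqref{eq:energy} equal $T/(1+T\sigma)$. For $\sigma>0$, C2 holds, the cost is bounded, and the error is square summable but not summable. For $\sigma=0$, C2 fails, the cost is $T$, and the error is constant.

\subsection*{Example 2: Necessity of C2 uses optimality}
Take $G=0$, $Q=R=1$, and
\begin{equation*}
A=\begin{bmatrix}1&1\\0&1\end{bmatrix}\quad
C=\begin{bmatrix}1&0\end{bmatrix}\quad
\Sigma_0=\begin{bmatrix}0&0\\0&1\end{bmatrix}
\end{equation*}
with $\ox_0=0$ and $x(0)=(1,0)$. Although C2 fails, the feasible choice $d(0)=(1,-1/T)$ in \eqref{eq:ls} has terminal error $d(T)=(0,-1/T)\to0$. So the constraints alone do not prevent convergence, which is why the proof examines the whole trajectory. The filter fits the measurements $y(k)=1$ by a line through the origin with slope
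\begin{equation*}
b_T=\frac{\sum_{k<T}k}{1+\sum_{k<T}k^2}\sim\frac{3}{2T}
\end{equation*}
and its error is $\ehat(T)=(1-Tb_T,-b_T)\to(-1/2,0)$.

\section{Conclusions}

The stability theorem of \citet{rawlings:quah:muller:2026} follows from the innovations formula for the least squares cost, one fixed observer gain, and the Cayley--Hamilton theorem. For a detectable system, the same argument shows that the nominal error tends to zero exactly when it starts in $\mc R(\Sigma_0)+\mc X_1$, and that it is then square summable.

The argument uses linearity throughout. The $Q$-function method was developed with nonlinear estimators in mind, and we make no claim to replace it in that setting.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
In the stochastic model, run the first recursion of \eqref{eq:filter} with the fixed gain $K$ in place of $L(k)$. The error of this observer obeys $\tilde e^+=F\tilde e+Gw-Kv$, and has bounded covariance because $F$ is Schur. The conditional mean has the least error covariance, so $\Sigma(k)$ is bounded. Then $S(k)$ is bounded, and so is $L(k)$ because $S(k)\geq I$.

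The sequence $s$ is the convolution of $(I,F,F^2,\ldots)$ with $(s(0),u(0),u(1),\ldots)$. Truncating the latter after $u(T-1)$ and applying Young's convolution inequality gives \eqref{eq:l2} with $c_F=\big(\sum_{k\geq0}|F^k|\big)^2<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\lambda_1,\ldots,\lambda_m$ be the eigenvalues of $B$, with multiplicity. For each integer $h\geq1$, the Cayley--Hamilton theorem applied to $B^h$ gives
\begin{equation*}
\prod_{i=1}^m\big(I-\lambda_i^{-h}B^h\big)u=0
\end{equation*}
Expand the product and use $|\lambda_i^{-h}|\leq1$ to obtain
\begin{equation*}
|u|\leq\sum_{j=1}^m\binom{m}{j}|B^{jh}u|\leq2^m\max_{1\leq j\leq m}|B^{jh}u|
\end{equation*}
Thus $|u|^2\leq4^m\sum_{j=1}^m|B^{jh}u|^2$. Sum over $h=1,\ldots,N$. Each exponent $jh$ lies between $1$ and $mN$ and occurs at most once for each of the $m$ values of $j$, which proves \eqref{eq:growth}.
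\end{proof}

\end{document}
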